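# A Short Proof of the Asymptotic Normality of the Maximum Pseudolikelihood Estimator for Fully Visible Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Wood proved that the maximum pseudolikelihood estimator (MPLE) for the fully visible Boltzmann machine is asymptotically normal. They checked five conditions of a general theorem and secured a sixth by assumption. We give a short direct proof. The pseudolikelihood is maximized over a small ball whose radius is set by the score at the true parameter, and one application of the scalar mean value theorem shows both that the maximizer is the MPLE and that it has the claimed limit law. No separate consistency proof, uniform approximation, third derivative or implicit function theorem is used. The argument needs no regularity assumption, and it also gives eventual uniqueness and strong consistency.

## 1 Introduction

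The Boltzmann machine of [1] is a neural network that defines a probability distribution on binary vectors. When it has no hidden units it is called fully visible (an FVBM), and the distribution is

$$
\mathbb{P}(\boldsymbol X=\boldsymbol x;\boldsymbol\theta)=\frac{1}{Z(\boldsymbol\theta)}\exp\left(\frac12\boldsymbol x^T\boldsymbol M\boldsymbol x+\boldsymbol b^T\boldsymbol x\right),\qquad \boldsymbol x\in\{-1,1\}^d. \tag{1}
$$

The matrix $\boldsymbol M=(m_{jk})$ is symmetric with zero diagonal, $\boldsymbol b\in\mathbb R^d$, and $Z(\boldsymbol\theta)$ makes the probabilities sum to one. The vector $\boldsymbol\theta\in\mathbb R^p$, with $p=d(d+1)/2$, lists the free parameters $m_{jk}$ ($j<k$) and $b_j$.

Since $Z(\boldsymbol\theta)$ is a sum of $2^d$ terms, the likelihood is often replaced by the pseudolikelihood of [5]. Consistency of the resulting estimator, the MPLE, was treated in [9]. Asymptotic normality is the main result of Nguyen and Wood [14, Theorem 4], who deduce it from general theorems of [3] and [11] under a nonsingularity assumption labelled A1. The limiting covariance was also obtained from M-estimation theory in [13]. Kong and Azencott [10, Section 5] give consistency and asymptotic normality without A1, for the same model in 0/1 coding.

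The contribution of this article is a simpler proof. The customary approach first shows that the estimator is near the true parameter and then linearizes the score. We start instead from a point that is near the true parameter by construction, and we linearize there. The linearization itself then identifies that point as the MPLE. The ingredients are classical, and the closest precedents that we know are the localization arguments of [2] and [7].

Section 2 defines the MPLE and computes the derivatives that we need. Section 3 contains the proof and its consequences for inference. Section 4 compares the proof with earlier methods, and Section 5 concludes.

## 2 Maximum Pseudolikelihood Estimation

Write $\boldsymbol x_{(j)}$ for $\boldsymbol x$ with its $j$th coordinate deleted, and define $\boldsymbol a_j(\boldsymbol x)\in\mathbb R^p$ by

$$
\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta=b_j+\sum_{k\ne j}m_{jk}x_k\qquad\text{for all }\boldsymbol\theta .
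$$

This vector depends only on $\boldsymbol x_{(j)}$. The exponent in (1) equals $x_j\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta$ plus a function of $\boldsymbol x_{(j)}$. Hence the conditional probability of $X_j=x_j$ given $\boldsymbol X_{(j)}=\boldsymbol x_{(j)}$ is

$$
\mathbb P_j(\boldsymbol x;\boldsymbol\theta)=\frac{\exp\left(x_j\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta\right)}{2\cosh\left(\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta\right)}. \tag{2}
$$

Let $\boldsymbol X,\boldsymbol X_1,\boldsymbol X_2,\dots$ be iid from (1) with parameter $\boldsymbol\theta^0$. Put $\pi(\boldsymbol x)=\mathbb P(\boldsymbol X=\boldsymbol x;\boldsymbol\theta^0)>0$, and let $\pi_n(\boldsymbol x)$ be the relative frequency of $\boldsymbol x$ among $\boldsymbol X_1,\dots,\boldsymbol X_n$. The log-pseudolikelihood (log-PL), divided by $n$, is

$$
\ell_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^d\log\mathbb P_j(\boldsymbol X_i;\boldsymbol\theta)=\sum_{\boldsymbol x,j}\pi_n(\boldsymbol x)\log\mathbb P_j(\boldsymbol x;\boldsymbol\theta),
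$$

where the last sum runs over $\boldsymbol x\in\{-1,1\}^d$ and $j=1,\dots,d$.

The MPLE $\hat{\boldsymbol\theta}_n$ is any maximizer of $\ell_n$ over $\mathbb R^p$, and is set to $\boldsymbol 0$ if there is none. Here and below, every choice is made as a function of the first $n$ observations. These take finitely many values, so measurability is automatic.

### 2.1 Derivatives of the log-PL

Let $\nabla$ denote differentiation in $\boldsymbol\theta$. By (2), the score of one observation is

$$
\boldsymbol s(\boldsymbol x;\boldsymbol\theta)=\sum_{j=1}^d\nabla\log\mathbb P_j(\boldsymbol x;\boldsymbol\theta)=\sum_{j=1}^d\boldsymbol a_j(\boldsymbol x)\left[x_j-\tanh\left(\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta\right)\right]. \tag{3}
$$

Thus $\nabla\ell_n(\boldsymbol\theta)=\sum_{\boldsymbol x}\pi_n(\boldsymbol x)\boldsymbol s(\boldsymbol x;\boldsymbol\theta)$ and

$$
-\nabla^2\ell_n(\boldsymbol\theta)=\sum_{\boldsymbol x,j}\pi_n(\boldsymbol x)\operatorname{sech}^2\left(\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta\right)\boldsymbol a_j(\boldsymbol x)\boldsymbol a_j(\boldsymbol x)^T. \tag{4}
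$$

Equation (2) also gives $\mathbb E(X_j\mid\boldsymbol X_{(j)})=\tanh(\boldsymbol a_j(\boldsymbol X)^T\boldsymbol\theta^0)$. Conditioning the $j$th term of (3) on $\boldsymbol X_{(j)}$ therefore yields

$$
\mathbb E\,\boldsymbol s(\boldsymbol X;\boldsymbol\theta^0)=\boldsymbol 0. \tag{5}
$$

The two information matrices of [14], evaluated at $\boldsymbol\theta^0$, are

$$
\boldsymbol I_1=-\sum_{j=1}^d\mathbb E\,\nabla^2\log\mathbb P_j(\boldsymbol X;\boldsymbol\theta^0)=\sum_{\boldsymbol x,j}\pi(\boldsymbol x)\operatorname{sech}^2\left(\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta^0\right)\boldsymbol a_j(\boldsymbol x)\boldsymbol a_j(\boldsymbol x)^T \tag{6}
$$

and

$$
\boldsymbol I_2=\mathbb E\left[\boldsymbol s(\boldsymbol X;\boldsymbol\theta^0)\,\boldsymbol s(\boldsymbol X;\boldsymbol\theta^0)^T\right].
$$

Expanding the last product by (3) gives the double sum in [14], where the $\partial^2$ in the second factor is a misprint for $\partial$.

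## 3 Asymptotic Normality

Apart from elementary calculus and linear algebra, we use three standard facts.

**F1** (Strong law.) The average of $n$ iid bounded random vectors converges almost surely to their mean.

**F2** (Central limit theorem.) If that mean is $\boldsymbol 0$ and the covariance matrix is $\boldsymbol\Sigma$, then $\sqrt n$ times the average converges in distribution to $N(\boldsymbol 0,\boldsymbol\Sigma)$.

**F3** (Slutsky's lemma.) If $\boldsymbol Y_n\xrightarrow{D}\boldsymbol Y$, if $\boldsymbol B_n\xrightarrow{P}\boldsymbol B$ for a constant matrix $\boldsymbol B$, and if $\mathbb P(\boldsymbol V_n=\boldsymbol B_n\boldsymbol Y_n)\to1$, then $\boldsymbol V_n\xrightarrow{D}\boldsymbol B\boldsymbol Y$.

### 3.1 Main Results

We begin with an observation that also underlies the concavity result of [10].

**Lemma 1.** *If all the weights $w_j(\boldsymbol x)$ are positive, then $\sum_{\boldsymbol x,j}w_j(\boldsymbol x)\boldsymbol a_j(\boldsymbol x)\boldsymbol a_j(\boldsymbol x)^T$ is positive definite.*

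*Proof.* The quadratic form at $\boldsymbol\theta$ is $\sum_{\boldsymbol x,j}w_j(\boldsymbol x)(\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta)^2\ge0$. If it vanishes, then $b_j+\sum_{k\ne j}m_{jk}x_k=0$ for all $\boldsymbol x$ and $j$. Changing the sign of $x_k$ gives $m_{jk}=0$, and then $b_j=0$. □

By (6), $\boldsymbol I_1$ is therefore positive definite. By (4), $\ell_n$ is strictly concave whenever all the $\pi_n(\boldsymbol x)$ are positive.

**Theorem 2.** *Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be iid from (1), with any $d\ge1$ and any $\boldsymbol\theta^0\in\mathbb R^p$. Almost surely, $\ell_n$ has a unique maximizer for all large $n$, and $\hat{\boldsymbol\theta}_n\to\boldsymbol\theta^0$. Moreover,*

$$
\sqrt n\left(\hat{\boldsymbol\theta}_n-\boldsymbol\theta^0\right)\xrightarrow{D}N(\boldsymbol 0,\boldsymbol I_0),\qquad \boldsymbol I_0=\boldsymbol I_1^{-1}\boldsymbol I_2\boldsymbol I_1^{-1}. \tag{7}
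$$

*Proof.* Put $\boldsymbol U_n=\nabla\ell_n(\boldsymbol\theta^0)=n^{-1}\sum_{i=1}^n\boldsymbol s(\boldsymbol X_i;\boldsymbol\theta^0)$, and fix $c>0$ smaller than every eigenvalue of $\boldsymbol I_1$. Let $\boldsymbol h_n$ maximize $\ell_n(\boldsymbol\theta^0+\boldsymbol h)$ over the closed Euclidean ball

$$
\|\boldsymbol h\|\le\frac{\|\boldsymbol U_n\|}{c}+\frac1n. \tag{8}
$$

The mean value theorem, applied to each $\tanh$ in (3), gives

$$
\nabla\ell_n(\boldsymbol\theta^0+\boldsymbol h_n)=\boldsymbol U_n-\boldsymbol J_n\boldsymbol h_n,\qquad
\boldsymbol J_n=\sum_{\boldsymbol x,j}\pi_n(\boldsymbol x)\operatorname{sech}^2\left(\xi_{nj}(\boldsymbol x)\right)\boldsymbol a_j(\boldsymbol x)\boldsymbol a_j(\boldsymbol x)^T, \tag{9}
$$

where $\xi_{nj}(\boldsymbol x)$ lies between $\boldsymbol a_j(\boldsymbol x)^T\boldsymbol\theta^0$ and $\boldsymbol a_j(\boldsymbol x)^T(\boldsymbol\theta^0+\boldsymbol h_n)$.

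By F1 and (5), almost surely $\pi_n\to\pi$ and $\boldsymbol U_n\to\boldsymbol 0$. Fix such an outcome. Then $\boldsymbol h_n\to\boldsymbol 0$ by (8), so $\boldsymbol J_n\to\boldsymbol I_1$, term by term in a fixed finite sum. Take $n$ large enough that every $\pi_n(\boldsymbol x)$ is positive and every eigenvalue of $\boldsymbol J_n$ exceeds $c$.

On $[0,1]$, the function $t\mapsto\ell_n(\boldsymbol\theta^0+t\boldsymbol h_n)$ is largest at $t=1$. Its derivative there, $\boldsymbol h_n^T(\boldsymbol U_n-\boldsymbol J_n\boldsymbol h_n)$, is therefore nonnegative. Hence

$$
c\|\boldsymbol h_n\|^2\le\boldsymbol h_n^T\boldsymbol J_n\boldsymbol h_n\le\boldsymbol h_n^T\boldsymbol U_n\le\|\boldsymbol h_n\|\,\|\boldsymbol U_n\|. \tag{10}
$$

So $\|\boldsymbol h_n\|\le\|\boldsymbol U_n\|/c$, which puts $\boldsymbol h_n$ in the interior of the ball (8). The gradient (9) must then vanish, and by strict concavity $\boldsymbol\theta^0+\boldsymbol h_n$ is the unique maximizer of $\ell_n$ over $\mathbb R^p$. Thus, almost surely, for all large $n$,

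$$
\hat{\boldsymbol\theta}_n-\boldsymbol\theta^0=\boldsymbol h_n=\boldsymbol J_n^{-1}\boldsymbol U_n. \tag{11}
$$

This proves the almost sure assertions, and shows that (11) holds with probability tending to one. Finally, $\sqrt n\,\boldsymbol U_n\xrightarrow{D}N(\boldsymbol 0,\boldsymbol I_2)$ by F2 and (5), while $\boldsymbol J_n^{-1}\to\boldsymbol I_1^{-1}$ almost surely (read $\boldsymbol J_n^{-1}$ as $\boldsymbol 0$ when $\boldsymbol J_n$ is singular). Now F3 gives (7). □

Theorem 2 contains Theorem 4 of [14], which assumes A1 and asserts the existence of a weakly consistent sequence satisfying (7).

Assumption A1 requires $\mathbb E[\bar{\boldsymbol X}\bar{\boldsymbol X}^T\operatorname{sech}^2(\boldsymbol a_j(\boldsymbol X)^T\boldsymbol\theta^0)]$ to be positive definite for each $j$, where $\bar{\boldsymbol X}=(\boldsymbol X^T,1)^T$. We did not use it, and in fact it always holds. As in Lemma 1, an affine function that vanishes on all of $\{-1,1\}^d$ has zero coefficients.

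### 3.2 Statistical Inference

Wald intervals and tests also require that $\boldsymbol I_0$ be nonsingular and consistently estimable. For completeness we verify both properties. Define

$$
\hat{\boldsymbol I}_1=-\nabla^2\ell_n(\hat{\boldsymbol\theta}_n),\qquad
\hat{\boldsymbol I}_2=\sum_{\boldsymbol x}\pi_n(\boldsymbol x)\boldsymbol s(\boldsymbol x;\hat{\boldsymbol\theta}_n)\boldsymbol s(\boldsymbol x;\hat{\boldsymbol\theta}_n)^T,
$$

and put $\hat{\boldsymbol I}_0=\hat{\boldsymbol I}_1^{-1}\hat{\boldsymbol I}_2\hat{\boldsymbol I}_1^{-1}$ whenever the inverse exists.

**Proposition 3.** *The matrix $\boldsymbol I_0$ is positive definite, and $\hat{\boldsymbol I}_0\to\boldsymbol I_0$ almost surely.*

*Proof.* By F1 and Theorem 2, the finite sums $\hat{\boldsymbol I}_1$ and $\hat{\boldsymbol I}_2$ converge almost surely, term by term, to $\boldsymbol I_1$ and $\boldsymbol I_2$. This gives the second claim.

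For the first, we use the familiar covariance identity for an unbiased estimating function and the likelihood score (cf. [12]), which can be checked directly. Fix $\boldsymbol v\ne\boldsymbol 0$, and let $f(\boldsymbol x)$ be the exponent in (1) at $\boldsymbol\theta=\boldsymbol v$. The residual $e_j=X_j-\tanh(\boldsymbol a_j(\boldsymbol X)^T\boldsymbol\theta^0)$ satisfies

$$
\mathbb E(e_j\mid\boldsymbol X_{(j)})=0,\qquad \mathbb E(X_je_j\mid\boldsymbol X_{(j)})=\operatorname{sech}^2\left(\boldsymbol a_j(\boldsymbol X)^T\boldsymbol\theta^0\right).
$$

Since $f(\boldsymbol x)-x_j\boldsymbol a_j(\boldsymbol x)^T\boldsymbol v$ depends only on $\boldsymbol x_{(j)}$, it follows that

$$
\mathbb E\left[f(\boldsymbol X)\,\boldsymbol v^T\boldsymbol s(\boldsymbol X;\boldsymbol\theta^0)\right]=\sum_{j=1}^d\mathbb E\left[\left(\boldsymbol a_j(\boldsymbol X)^T\boldsymbol v\right)^2X_je_j\right]=\boldsymbol v^T\boldsymbol I_1\boldsymbol v>0.
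$$

Hence $\boldsymbol v^T\boldsymbol s(\boldsymbol X;\boldsymbol\theta^0)$ is not almost surely zero, and $\boldsymbol v^T\boldsymbol I_2\boldsymbol v>0$. So $\boldsymbol I_2$ is positive definite, and therefore so is $\boldsymbol I_0$. □

Consequently the interval with endpoints $\hat\theta_{nk}\pm\Phi^{-1}(1-\alpha/2)\,(\hat I_{0kk}/n)^{1/2}$ covers $\theta^0_k$ with probability tending to $1-\alpha$, where $\Phi$ is the standard normal distribution function.

Similarly, let $\boldsymbol\gamma$ consist of $r$ coordinates of $\boldsymbol\theta$, and let $\hat{\boldsymbol I}_{0\boldsymbol\gamma\boldsymbol\gamma}$ be the corresponding block of $\hat{\boldsymbol I}_0$. Under the hypothesis $\boldsymbol\gamma^0=\boldsymbol\gamma^*$,

$$
n(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma^*)^T\left(\hat{\boldsymbol I}_{0\boldsymbol\gamma\boldsymbol\gamma}\right)^{-1}(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma^*)\xrightarrow{D}\chi^2_{(r)}.
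$$

Note that the block is extracted before it is inverted.

## 4 Comparisons

Four established methods lead to (7). All of them use the derivatives of Section 2.1, the nonsingularity of $\boldsymbol I_1$, and limit theorems such as F1–F3. We compare what each needs in addition.

**General regularity conditions.** The proof in [14] establishes identifiability, the information equality for each conditional distribution, and bounds on third derivatives, with the help of three lemmas. The limiting argument itself is then quoted from [3] and [11]. None of those properties or quoted theorems is used above.

**Convex processes.** The method of Hjort and Pollard [8, Theorem 2.1] also obtains consistency and normality together. It requires a quadratic expansion of the rescaled objective, a lemma upgrading pointwise convergence of convex functions to locally uniform convergence, and a second lemma comparing minimizers. Identity (9) and inequality (10) replace these three steps.

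**Implicit functions.** On a finite sample space, one can express the root of the score equation as a smooth function of $\pi_n$ and apply the delta method, as Cox [6] does for multinomial likelihoods. This is brief to write down because the multivariate implicit function theorem supplies both the existence of the root and its linearization. Our argument proves those two facts outright.

**Estimates on a sphere.** The nearest method surrounds $\boldsymbol\theta^0$ by a small sphere. One shows that at every point of it the objective is below its central value [7, 11], or that the score points inward, a criterion used with a fixed point theorem in [2]. This calls for an estimate that is uniform over the sphere, after which the score is expanded at the root that has been found. We borrow the ball and the sign of the radial derivative from this tradition. Bounding the error by the ratio of gradient to curvature is also standard; see [4] for logistic regression.

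Our saving over this last method comes from two choices. We select the constrained maximizer before making any estimate, so a single expansion at a single point serves for both existence and the limit law. We also let the score determine the radius, so convergence of that point is immediate and no tail probability has to be estimated.

These methods were designed for much wider classes of models, and the comparison concerns only their use for the FVBM.

## 5 Conclusions

For every FVBM, the MPLE almost surely exists and is unique for all large $n$, is strongly consistent, and is asymptotically normal with the covariance matrix found in [14]. All of these statements follow from the mean value identity (9) and the inequality (10), applied at the maximizer over the ball (8).

The proof keeps $d$ fixed, and it relies on concavity to pass from a local maximizer to a global one. It therefore does not cover growing dimension or machines with hidden units.
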